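\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\he}{\hat\varepsilon}
\newcommand{\er}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\ns}{\lfloor ns\rfloor}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\title{\bf Change point tests for the innovations of a nonparametric
autoregression without smoothness or rate conditions -- a regeneration approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the residual-based Kolmogorov-Smirnov test of Selk \& Neumeyer (2013) for a change of the innovation distribution in a nonparametric heteroscedastic autoregression. Their theory requires order one, smooth model functions, exponential mixing, more than five moments and bandwidths between $n^{-0.268}$ and $n^{-0.25}$. We expand the sequential residual empirical process, and show that the test is asymptotically distribution-free, for every order $d$ and every bandwidth sequence with $c_n\to0$ and $nc_n^d\to\infty$. The regression and scale functions need not be continuous, two innovation moments suffice, and no trimming is needed. The mixing coefficients only have to be summable, and the result is false for coefficients of order $1/k$. It extends to all consistent local estimators. The test has the same local power as if the innovations were observed. A version restricted to a compact window is valid for null recurrent models as well.
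\end{abstract}

\section{Introduction}

Suppose that a time series follows an autoregression with unknown conditional mean and variance functions, and that we want to know whether the law of its innovations stays the same over time. It is natural to compare, for each $k$, the empirical distribution functions of the residuals before and after time $k$. For parametric time series such tests go back to Bai (1994) and Koul (1996), and for nonparametric regression with independent data to Neumeyer \& Van Keilegom (2009). Non-sequential residual processes of nonparametric time series were expanded by M\"uller, Schick \& Wefelmeyer (2009) and Dette, Pardo-Fern\'andez \& Van Keilegom (2009).

The work closest to ours is Selk \& Neumeyer (2013). They expand the sequential process of kernel residuals in a first order model and deduce that the test is asymptotically distribution-free. Their proof places the estimators in H\"older balls and uses uniform rates of convergence, which leads to strong assumptions. Two later papers exploit the fact that the estimation effect cancels in the test statistic. Neumeyer \& Selk (2024) need no rate of convergence in functional linear models, but they assume independent data, a H\"older continuous error distribution function and a Donsker condition on the estimator. Bastian, Kutta \& Langer (2026) monitor a time series regression with general estimators. They use held-out residuals, and assume a polynomial rate, a bounded error density and geometrically decaying dependence.

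We show that for local smoothers neither rates, nor entropy conditions, nor sample splitting are needed. For the statistic and the estimators of Selk \& Neumeyer (2013) the conditions compare as follows.
\begin{center}\small
\begin{tabular}{l|l|l}
 & Selk \& Neumeyer (2013) & Theorems \ref{theo1} and \ref{theo2}\\\hline
order & $d=1$ & any $d$\\
bandwidth $n^{-a}$ & $1/4<a<2-\sqrt3$ & $0<a<1/d$\\
mean and scale & four derivatives, growth bounds & locally square integrable\\
innovation law & $C^1$ density, tail bounds & any density; see also (X)\\
moments & $>2+2\sqrt3$, of $X_j$ and $\e_j$ & two, of $\e_j$ only\\
$\alpha$-mixing & exponential & summable\\
trimming & required & optional
\end{tabular}
\end{center}

The proof rests on the following observation. The residuals belonging to a thin slab of the covariate space depend only on the data in a slightly larger slab. We let the chain regenerate \emph{outside} the larger slab. A permutation of the regeneration cycles then leaves the estimators on the thin slab exactly unchanged, so the cycles of residuals are exchangeable. Each slab gets its own regeneration times, and a maximal inequality for random permutations finishes the argument. The ingredients are classical. Regeneration is due to Nummelin (1978) and Athreya \& Ney (1978). Cycles are permuted or resampled by Diaconis \& Freedman (1980) and Bertail \& Cl\'emen\c{c}on (2006), and Kirch (2007) calibrates change point tests by block permutations. We are not aware of an earlier use of regeneration away from the smoothing window.

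Section 2 introduces the model and the test. Sections 3 and 4 treat the null hypothesis and alternatives. Section 5 deals with recurrent and with homoscedastic models, and section 6 lists open points. The main results are proved in appendix A, using lemmas from appendix B.

\section{Model, hypotheses and test statistic}

Fix $d\geq1$, put $Z_j=(X_{j-1},\dots,X_{j-d})$ and consider the model
\begin{description}
\item[(AR)] $X_j=m(Z_j)+\sigma(Z_j)\e_j$, $j\geq1$, where $m:\er^d\to\er$ and $\sigma:\er^d\to(0,\infty)$ are Borel functions and $Z_1,\e_1,\e_2,\dots$ are independent.
\end{description}
From $Z_1,X_1,\dots,X_n$ we test $H_0$: $\e_j\sim F$ for all $j$, against
\[H_1:\quad \e_j\sim F\ \text{ for } j\leq n\theta_0,\qquad \e_j\sim\tilde F\neq F\ \text{ for } j>n\theta_0,\]
with $F$, $\tilde F$ and $\theta_0\in(0,1)$ unknown. The \emph{kernel residuals} are $\he_j=(X_j-\hat m(Z_j))/\hat\sigma(Z_j)$, where
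\[\hat m(z)=\frac{\sum_{i=1}^nK(\frac{z-Z_i}{c_n})X_i}{\sum_{i=1}^nK(\frac{z-Z_i}{c_n})},\qquad
\hat\sigma^2(z)=\frac{\sum_{i=1}^nK(\frac{z-Z_i}{c_n})(X_i-\hat m(z))^2}{\sum_{i=1}^nK(\frac{z-Z_i}{c_n})}.\]
We put $\he_j=0$ if a denominator vanishes. For a Borel function $w_n:\er^d\to[0,1]$ let $w_{nj}=w_n(Z_j)$ and $W_k=\sum_{j\leq k}w_{nj}$. The test rejects for large values of $\sup_{s\in[0,1],t\in\er}|\hat T_n(s,t)|$, where
\begin{equation}\label{That}
\hat T_n(s,t)=\frac1{n^{3/2}}\Big(W_n\sum_{j=1}^{\ns}w_{nj}I\{\he_j\leq t\}-W_{\ns}\sum_{j=1}^nw_{nj}I\{\he_j\leq t\}\Big).
\end{equation}
For $d=1$ this is the process (2.1) of Selk \& Neumeyer (2013).

Let $T_n$ be (\ref{That}) with the true innovations and $w_n\equiv1$. Let $\GG$ be the continuous centered Gaussian process on $[0,1]^2$ with covariance $(s\wedge s'-ss')(u\wedge u'-uu')$. Under $H_0$ the sequential empirical process of the $\e_j$ converges weakly to a Kiefer process, and hence $T_n$ converges weakly to $(\GG(s,F(t)))_{s,t}$; see van der Vaart \& Wellner (1996, Theorem 2.12.1). We write $\|\cdot\|$ for the supremum norm of a function, $|\cdot|$ for the maximum norm on $\er^d$, and $\delta_y$ for a point mass.

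\section{Asymptotic results under the null hypothesis}

The basic assumptions are the following.
\begin{description}
\item[(F)] $F$ is continuous.
\item[(X)] $(Z_j)$ is strictly stationary with marginal law $\pi$, and its strong mixing coefficients satisfy $\sum_k\alpha(k)<\infty$. In addition, either $F$ has a Lebesgue density or $(Z_j)$ is $\beta$-mixing, at an arbitrary rate.
\item[(W)] $\int w_n\,d\pi\to1$.
\end{description}
For kernel residuals we also use these conditions.
\begin{description}
\item[(K)] $K:\er^d\to[0,\infty)$ is continuous, vanishes outside $[-1,1]^d$, and $K(0)>0$.

{\it Remark: Any compact support can be rescaled to this one. If $F$ has a density, Theorems \ref{theo1} and \ref{theo2} are proved for all $K\not\equiv0$, even if $K(0)=0$.}
\item[(C)] The bandwidths are non-random, $c_n\to0$ and $nc_n^d\to\infty$.
\item[(E)] $E[\e_j]=0$ and $E[\e_j^2]=1$ for all $j$.
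\item[(M)] $m^2+\sigma^2$ is $\pi$-integrable over compact sets.
\end{description}
Residuals from other estimators are admitted under a single condition.
\begin{description}
\item[(L)] There are non-random $c_n\to0$ and measurable maps $\phi_n$ such that
\[\he_j=\phi_n\Big(Z_j,X_j,\sum_{i\leq n:\,|Z_i-Z_j|\leq c_n}\delta_{(Z_i,X_i)}\Big),\qquad j=1,\dots,n,\]
and
\begin{equation}\label{cons}
\frac1n\sum_{j=1}^n\big(|\he_j-\e_j|\wedge1\big)=o_P(1).
\end{equation}
{\it Remark: Local polynomial, local quantile and leave-one-out estimators with compactly supported kernels have this form. Under (L) no moments are assumed.}
\end{description}

Our first result says that the effect of estimation, whatever its size, is linear in time up to $o_P(n^{-1/2})$.

\begin{theo}\label{theo1}
Assume (AR), $H_0$, (F), (X) and (W). Let the $\he_j$ be kernel residuals with (K), (C), (E) and (M), or any residuals with (L). Then, uniformly in $s\in[0,1]$ and $t\in\er$,
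\[\frac1n\sum_{j=1}^{\ns}w_{nj}\big(I\{\he_j\leq t\}-F(t)\big)=\frac1n\sum_{j=1}^{\ns}\big(I\{\e_j\leq t\}-F(t)\big)+\frac{\ns}nD_n(t)+o_P\Big(\frac1{\sqrt n}\Big),\]
where
\[D_n(t)=\frac1n\sum_{j=1}^n\Big(w_{nj}\big(I\{\he_j\leq t\}-F(t)\big)-\big(I\{\e_j\leq t\}-F(t)\big)\Big)\]
satisfies $\|D_n\|=o_P(1)$.
\end{theo}

\begin{rem}\rm
Every expansion for $s=1$ thus extends to the sequential process. The assumptions of Theorems 3.1 and 3.5 in Selk \& Neumeyer (2013) imply ours. Under those assumptions they identify $D_n(t)$, up to $o_P(n^{-1/2})$, as $F'(t)n^{-1}\sum_j(\e_j+t(\e_j^2-1)/2)$.

That formula cannot hold in our generality. Take $d=1$, independent standard normal $X_j$, $w_n\equiv1$ and $c_n=(\log\log n)/n$. The number of $Z_j$ with no other design point within distance $c_n$ has mean at least $n(1-c_n)^n\sim n/\log n$. Moving one point changes this number by a bounded amount, so its variance is $O(n)$ by the Efron-Stein inequality. All these points have residual zero. The resulting jump gives $\|D_n\|\geq1/(3\log n)$ with probability tending to one, while the remainder in Theorem \ref{theo1} is still $o_P(n^{-1/2})$. $\blacksquare$
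\end{rem}

The term $D_n$ drops out of the test process.

\begin{theo}\label{theo2}
Under the assumptions of Theorem \ref{theo1},
\[\sup_{s\in[0,1],t\in\er}|\hat T_n(s,t)-T_n(s,t)|=o_P(1).\]
\end{theo}

\begin{cor}\label{cor1}
Under the same assumptions $\sup_{s,t}|\hat T_n(s,t)|$ converges in distribution to $\|\GG\|$.
\end{cor}

\begin{rem}\rm
Critical values are given by Picard (1985). The simulations of Selk \& Neumeyer (2013) use $w_n\equiv1$, $c_n=n^{-1/4}$ and, in part, Student innovations with three degrees of freedom. Each of these choices violates their assumptions and is allowed here. Their Gaussian kernel would still have to be cut off continuously. $\blacksquare$
\end{rem}

\begin{rem}\label{remloc}\rm
Locality in (L) cannot be replaced by symmetry in all pairs $(Z_i,X_i)$. For independent standard normal $X_j$ the unordered pairs $(X_{i-1},X_i)$ determine their order almost surely. Hence $\he_j=X_j+n^{-1/4}I\{j\leq n/2\}$ is symmetric in this sense. It satisfies (\ref{cons}), but $|\hat T_n(1/2,0)|\to\infty$ in probability. $\blacksquare$
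\end{rem}

The next theorem shows that the mixing rate in (X) is sharp.

\begin{theo}\label{theo3}
There is a stationary model (AR) with $d=1$ and uniformly distributed innovations which satisfies $H_0$, (E) and (M), has $\beta$-mixing (hence also $\alpha$-mixing) coefficients $O(1/k)$, and has the following property. For $w_n\equiv1$ and all kernel residuals with (K) and (C), the conclusion of Corollary \ref{cor1} is false.
\end{theo}

\section{Asymptotic results under fixed and local alternatives}

Consistency of the test needs no mixing. We assume instead:
\begin{description}
\item[(F')] $F$, $\tilde F$, $m$ and $\sigma$ are continuous.
\item[(X')] The laws $n^{-1}\sum_{j=1}^nP(Z_j\in\cdot)$, $n\geq1$, are tight.
\item[(W')] $w_n\to1$ uniformly on compact sets.
\end{description}

\begin{theo}\label{theo4}
Assume (AR), $H_1$, (K), (C), (E), (F'), (X') and (W'). Then, for kernel residuals and uniformly in $s$ and $t$,
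\[n^{-1/2}\hat T_n(s,t)=(s\wedge\theta_0-s\theta_0)\big(F(t)-\tilde F(t)\big)+o_P(1).\]
In particular the test is consistent.
\end{theo}

Changes of size $n^{-1/2}$ are detected, however slowly the estimators converge.

\begin{theo}\label{theo5}
Take a model and residuals as in Theorem \ref{theo1}, and a bounded Borel function $g$ with $\int g\,dF=0$. Keep $Z_1\sim\pi$, but let $\e_j$ have the law $(1+n^{-1/2}g)\,dF$ for $j>n\theta_0$. Then $\sup_{s,t}|\hat T_n-T_n|=o_P(1)$, and $\hat T_n$ converges weakly to
\[\GG(s,F(t))-(s\wedge\theta_0-s\theta_0)\int_{-\infty}^tg\,dF,\qquad s\in[0,1],\ t\in\er.\]
\end{theo}

\section{The recurrent and the homoscedastic AR-model}

Stationarity and mixing can be dropped if the test uses a fixed window $A=[-a,a]^d$, $a>0$. Assume:
\begin{description}
\item[(R)] $m$ and $\sigma$ are continuous, $F$ has a positive continuous density, and almost surely $Z_j\in A$ for infinitely many $j$.
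\end{description}
This covers random walks and other null recurrent models. Regular variation of the return times, as used for kernel estimation by Karlsen \& Tj\o stheim (2001), is not required. Let $N$ be the number of $j\leq n$ with $Z_j\in A$. Treat the corresponding pairs $(Z_j,X_j)$, in their time order, as a sample of size $N$. Let $\hat T_n^A$ be the process (\ref{That}) of its kernel residuals, with bandwidth $c_N$ and unit weights ($\hat T_n^A=0$ if $N=0$).

\begin{theo}\label{theo6}
Under (AR), $H_0$, (K), (C), (E) and (R), $\sup_{s,t}|\hat T_n^A(s,t)|$ converges in distribution to $\|\GG\|$.
\end{theo}

\begin{rem}\rm
In the homoscedastic model $X_j=m(Z_j)+\e_j$ one uses $\he_j=X_j-\hat m(Z_j)$. Theorems \ref{theo1}, \ref{theo2}, \ref{theo4}, \ref{theo5} and \ref{theo6} then hold with (E) reduced to $E[\e_j]=0$ and (M) reduced to local $\pi$-integrability of $m$. Indeed, (E) and (M) enter only in Step 2 of the proof of Lemma \ref{lcons}, where now only the first two pairs $(g,u)$ occur. $\blacksquare$
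\end{rem}

\section{Concluding remarks and outlook}

For local smoothers, consistency of the residuals is enough for the change point test to behave asymptotically like the test based on the innovations. Neither undersmoothing nor a relation between smoothness and order is needed. Our results give no rate for the error in level, which may depend strongly on $d$. They do not cover cross-validated bandwidths or global estimators such as smoothing splines. By Remark \ref{remloc}, some substitute for locality will be necessary there.

\begin{appendix}

\section{Proofs: main results}

For bounded functions $g_1,\dots,g_k$ on $\er$ with average $\bar g$ put
\[\CC(g_1,\dots,g_k)=\max_{0\leq l\leq k}\Big\|\sum_{i=1}^l(g_i-\bar g)\Big\|.\]
This is a seminorm in $(g_1,\dots,g_k)$. Let $\VV(\tau)$ be the set of differences of two non-decreasing right-continuous functions $\er\to[0,\tau]$. The remaining notation is introduced in section B.1.

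\subsection{Proofs for results under the null hypothesis}

\pf{Theorem \ref{theo1}}
Kernel residuals satisfy (L) by Lemma \ref{lcons}(i), so we assume (L). Put
\[\Delta_{nj}(t)=\big(w_{nj}I\{\he_j\leq t\}+(1-w_{nj})F(t)\big)-I\{\e_j\leq t\}.\]
These functions lie in $\VV(1)$ and have average $D_n$. Since $|\Delta_{nj}(t)|\leq|I\{\he_j\leq t\}-I\{\e_j\leq t\}|+1-w_{nj}$, Lemma \ref{lcons}(ii) and (W) give
\begin{equation}\label{small}
\Big\|\sum_{j=1}^n|\Delta_{nj}|\Big\|=o_P(n).
\end{equation}
Thus $\|D_n\|=o_P(1)$, and it remains to show $\CC(\Delta_{n1},\dots,\Delta_{nn})=o_P(\sqrt n)$.

Take $\eta$ from Lemma \ref{lminor}. By (F) the first marginal of $\pi$ has no atoms. So we can cut $\er^d$ along the first coordinate into finitely many slabs, and find $\lambda>0$, such that the closed $\lambda$-neighbourhood of each slab has $\pi$-measure less than $\eta$.

Fix a slab $A$ with neighbourhood $G$. Lemma \ref{lminor} gives (\ref{minor}) with $\pi(C)>0$. By ergodicity $C$ is visited infinitely often, so Lemma \ref{lregen} applies. Let $c_n\leq\lambda$. If $Z_j\in A$, every pair $(Z_i,X_i)$ entering $\he_j$ has $Z_i\in G$. Also $\e_j$ and $w_{nj}$ are functions of $(Z_j,X_j)$. Hence $\Delta_{nj}I\{Z_j\in A\}$ is a function of $Y_j$ and $\sum_{i\leq n}\delta_{Y_i}$. By (\ref{small}) and Lemma \ref{lexch}(ii) with $\JJ=\mathbb N$,
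\[\CC\big(\Delta_{nj}I\{Z_j\in A\}:j\leq n\big)=o_P(\sqrt n).\]
Summing over the slabs completes the proof.\eop

\pf{Theorem \ref{theo2} and Corollary \ref{cor1}}
With $k=\ns$ and $H_k(t)=\sum_{j\leq k}w_{nj}(I\{\he_j\leq t\}-F(t))$ we have
\[\hat T_n(s,\cdot)=\frac{W_n}n\cdot\frac{H_k-\frac knH_n}{\sqrt n}-\frac{W_k-\frac knW_n}{\sqrt n}\cdot\frac{H_n}n.\]
By Theorem \ref{theo1}, $n^{-1/2}(H_k-\frac knH_n)=T_n(s,\cdot)+o_P(1)$ uniformly. Moreover $W_n/n\to1$ in probability and $\sup|T_n|=O_P(1)$. The preceding proof, applied to the constant functions $w_{nj}-1\in\VV(1)$, gives $\max_k|W_k-\frac knW_n|=o_P(\sqrt n)$. Since $\|H_n\|\leq n$, the theorem follows. The corollary follows from the convergence of $T_n$ and (F).\eop

\pf{Theorem \ref{theo3}}
Let $F$ be uniform on $[-\sqrt3,\sqrt3]$, $\sigma\equiv1/(4\sqrt3)$ and $p_l=(l+1)^2/(l+2)^2$. Put $m=l+1$ on $[l-\frac14,l-\frac14+\frac{p_l}2]$ for $l=0,1,\dots$, and $m=0$ elsewhere. Then $m$ is locally bounded. The levels $\Lambda_j=m(X_{j-1})$ satisfy $|X_j-\Lambda_j|\leq\frac14$ and
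\[\Lambda_{j+1}=(\Lambda_j+1)I\{F(\e_j)\leq p_{\Lambda_j}\}.\]
This chain has stationary probabilities $(l+1)^{-2}/\mu$, where $\mu=\sum_{l\geq1}l^{-2}\in(1,2)$. We start with $X_0=\Lambda_0+\sigma\e_0$, where $\Lambda_0$ has this law and $\e_0\sim F$ is independent.

Run two copies of $(\Lambda_j)$ with the same innovations from independent stationary starts. As $p_l$ increases, they have met once the higher one falls to $0$. So they differ after $k$ steps with probability at most
\[\frac2\mu\sum_{l\geq0}\frac{p_l\cdots p_{l+k-1}}{(l+1)^2}=\frac2\mu\sum_{l\geq0}\frac1{(l+k+1)^2}\leq\frac2k.\]
Hence $(X_j)$ has $\beta$-mixing coefficients $O(1/k)$.

The excursions from $0$ are iid, have mean length $\mu$, and reach level $l$ with probability $(l+1)^{-2}$. Fix $M>0$ and let $h=\lceil M\sqrt n\rceil$. Consider the event that exactly one of the first $n$ excursions reaches $h$, that it is among the first $\lfloor n/2\rfloor$, and that it reaches $2h$. Its probability is
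\[\lfloor n/2\rfloor(2h+1)^{-2}\big(1-(h+1)^{-2}\big)^{n-1}\to e^{-1/M^2}/(8M^2).\]
With probability tending to one, the path stays below $h$ until its first zero, and the first $\lfloor n/2\rfloor$ excursions end before time $n$. On the intersection of these events, $h$ consecutive design points have distance at least $\frac12$ from every other design point. Their residuals vanish once $c_n<\frac12$. Along this stretch $\hat T_n(\cdot,-1)$ decreases by $hn^{-3/2}\sum_{j\leq n}I\{\he_j\leq-1\}$.

For $K(0)>0$ the proof of Lemma \ref{lcons} uses no mixing, so $n^{-1}\sum_jI\{\he_j\leq-1\}\to F(-1)>\frac15$ in probability. Therefore
\[\liminf_{n\to\infty}P\big(\sup|\hat T_n|\geq M/10\big)\geq e^{-1/M^2}/(8M^2)\quad\text{for all }M>0.\]
The supremum of a bounded Gaussian process has finite moments of all orders, so $P(\|\GG\|\geq M/10)=o(M^{-2})$. The portmanteau theorem now excludes convergence to $\|\GG\|$.\eop

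\subsection{Proofs for results under alternatives}

\pf{Theorem \ref{theo4}}
By (X') and (W'), $W_n/n\to1$ in probability. With Lemma \ref{lcons} this gives $\sup|\hat T_n-T_n|=o_P(\sqrt n)$. For fixed $s$ the Glivenko-Cantelli theorem, applied before and after the change, gives the stated limit for $n^{-1/2}T_n(s,\cdot)$. The convergence is uniform in $s$ because $n^{-1/2}\|T_n(s,\cdot)-T_n(s',\cdot)\|\leq|s-s'|+1/n$.\eop

\pf{Theorem \ref{theo5}}
Under $H_0$ the log-likelihood ratio of $(Z_1,\e_1,\dots,\e_n)$ equals
\[n^{-1/2}\sum_{n\theta_0<j\leq n}g(\e_j)-\frac{1-\theta_0}2\int g^2dF+o_P(1).\]
By Le Cam's first lemma the alternatives are contiguous, so Theorem \ref{theo2} carries over. Under $H_0$ the first term and $T_n$ are jointly asymptotically Gaussian, with limiting covariance $-(s\wedge\theta_0-s\theta_0)\int_{-\infty}^tg\,dF$. Le Cam's third lemma gives the limit.\eop

\subsection{Proof for the recurrent model}

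\pf{Theorem \ref{theo6}}
Let $G=A$ and $C=[a+1,a+2]^d$. By (R) the conditional density of $X_j$ given $Z_j$ is bounded below on compact sets. A path that starts in $C$ stays in $C$, and so avoids $G$, as long as the new observations fall in $[a+1,a+2]$. Hence (\ref{minor}) holds with $\rho=d$ and $\nu$ uniform on $C$. Also $\inf_{z\in A}Q^d(z,C)>0$, so $C$ is visited infinitely often and Lemma \ref{lregen} applies.

By (\ref{split}) there is $p_0>0$ such that, given $\FF_j$ and on $\{Z_j\in A\}$, a regeneration occurs at time $j+2d$ with probability at least $p_0$. Take $\JJ=\{j:Z_j\in A\}$. Looking at every $2d$-th visit to $A$ we find $P(\tau_1>2dl)\leq(1-p_0)^l$. Further $\mu=E[\tau_1]>0$ by (R). So Lemma \ref{lexch} applies.

The event $\{j\in\JJ\}$ is determined before $\e_j$ is drawn. Hence the $\e_j$, $j\in\JJ$, form an iid sequence with law $F$. The number $N$ and the estimators are functions of $\sum_{i\leq n}\delta_{Y_i}$. By Lemmas \ref{lcons} and \ref{lexch}(ii) we may replace the residuals by the innovations. Then Lemma \ref{lexch}(i) and the Glivenko-Cantelli theorem give
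\begin{equation}\label{blocks}
\sup|\hat T_n^A|=N^{-1/2}\CC(\Gamma_1,\dots,\Gamma_\kappa)+o_P(1),\qquad N/\kappa\to\mu\ \text{ a.s.}
\end{equation}
Here $\Gamma_k=\sum_{e\in\omega_k}(I\{e\leq\cdot\}-F)$, and $\omega_k$ is the list of the $\e_j$ with $j\in\JJ\cap[R_{k-1},R_k)$.

For non-random $l\to\infty$, the process $(l\mu)^{-1/2}\sum_{k\leq ls}\Gamma_k$ is, up to $o_P(1)$, a sequential empirical process of iid variables under a time change that tends uniformly to the identity. Thus $(l\mu)^{-1/2}\CC(\Gamma_1,\dots,\Gamma_l)\to\|\GG\|$ in distribution. The index $\kappa$ depends on the $\Gamma_k$, and we deal with this by a coupling in the spirit of H\'ajek (1961). Let $(\omega_k',\Gamma_k',\tau_k')_{k\geq1}$ be an independent copy of the sequence. By independence,
\begin{equation}\label{copy}
(\kappa\mu)^{-1/2}\CC(\Gamma_1',\dots,\Gamma_\kappa')\to\|\GG\|\quad\text{in distribution.}
\end{equation}

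Cut $\er$ into $p$ intervals of $F$-probability $1/p$. The type of a list is the sequence of intervals containing its entries, so there are countably many types. Choose a permutation $\vartheta$ of $\{1,\dots,\kappa\}$ for which $\omega_k$ and $\omega'_{\vartheta(k)}$ have the same type as often as possible. By the strong law only $o(\kappa)$ pairs have different types, almost surely.

Let $V$ and $\delta$ be as in Lemma \ref{lperm} for $S_k=\Gamma_k-\Gamma'_{\vartheta(k)}\in\VV(\tau_k+\tau'_{\vartheta(k)})$. Then $\limsup V^2/\kappa\leq4E[\tau_1^2]$. Since $E[\tau_1^2]<\infty$, the pairs of different types contribute $o(\kappa)$ to $\delta^2$. For the other pairs, $|S_k(t)|$ is at most the number of entries of $\omega_k$ in the interval containing $t$. The average of these numbers over $k\leq\kappa$ tends to $\mu/p$. Hence, almost surely,
\[\limsup_{n\to\infty}\delta^2/\kappa\leq\eta_p:=\inf_{M>0}\big(M\mu/p+E[\tau_1^2I\{\tau_1>M\}]\big),\]
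and $\eta_p\to0$ as $p\to\infty$.

Given all this, let $\Pi$ be a uniform permutation of $\{1,\dots,\kappa\}$. By Lemma \ref{lperm}, the variables
\[(\kappa\mu)^{-1/2}\CC(\Gamma_{\Pi(k)}:k\leq\kappa)\quad\text{and}\quad(\kappa\mu)^{-1/2}\CC(\Gamma'_{\vartheta(\Pi(k))}:k\leq\kappa)\]
differ by more than $\lambda$ with probability at most $c\,\eta_p^{1/4}/\lambda+o(1)$, with $c$ independent of $p$. The first has the law of $(\kappa\mu)^{-1/2}\CC(\Gamma_1,\dots,\Gamma_\kappa)$, by the exchangeability in Lemma \ref{lexch}(ii). The second has the law of the variable in (\ref{copy}), because $\vartheta\circ\Pi$ is again conditionally uniform. Neither law depends on $p$. Letting $p\to\infty$ and using (\ref{blocks}) proves the theorem.\eop

\section{Proofs: auxiliary results}

\subsection{Results}

\begin{lemma}\label{lperm}
Let $S_k\in\VV(\tau_k)$, $k=1,\dots,\kappa$, be non-random. Put $V^2=\sum_k\tau_k^2$ and $\delta^2=\|\sum_kS_k^2\|$. There is a universal constant $c_0$ such that, for a uniform random permutation $\Pi$ and all $\lambda>0$,
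\[P\big(\CC(S_{\Pi(1)},\dots,S_{\Pi(\kappa)})>\lambda\big)\leq c_0\sqrt{\delta V}/\lambda.\]
\end{lemma}

In the next three lemmas (AR) and $H_0$ hold, so that $(Z_j)$ is a homogeneous Markov chain. Let $Q$ be its transition kernel. For a Borel set $G\subset\er^d$ put $Q_G(z,\cdot)=I\{z\notin G\}Q(z,\cdot)$. Let $Y_j=(Z_j,X_j)$ if $Z_j\in G$, and otherwise $Y_j=\partial$, a fixed extra symbol. We consider the condition
\begin{equation}\label{minor}
Q_G^\rho(z,\cdot)\geq\gamma\,\nu(\cdot)\quad\text{for all }z\in C,
\end{equation}
with an integer $\rho\geq1$, a constant $\gamma>0$, a probability measure $\nu$ and a Borel set $C$.

\begin{lemma}\label{lminor}
Under (X) there is $\eta>0$ such that every $G$ with $\pi(G)<\eta$ satisfies (\ref{minor}) for some $\rho,\gamma,\nu$ and some $C$ with $\pi(C)>0$.
\end{lemma}

\begin{lemma}\label{lregen}
Assume (\ref{minor}) and that $C$ is visited infinitely often almost surely. On an extended probability space there are finite random times $R_0<R_1<\dots$ such that
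\[B_0=(Y_j)_{1\leq j<R_0},\qquad B_k=(Y_j)_{R_{k-1}\leq j<R_k},\quad k\geq1,\]
are independent and $B_1,B_2,\dots$ are identically distributed. If (X) holds, then $E[(R_1-R_0)^2]<\infty$.
\end{lemma}

In this situation let $\JJ$ be either $\mathbb N$ or $\{j:Z_j\in G\}$. Put
\[\JJ_n=\JJ\cap[1,n],\qquad N=\#\JJ_n,\qquad \kappa=\#\{k\geq1:R_k\leq n+1\},\]
and $\tau_k=\#(\JJ\cap[R_{k-1},R_k))$ for $k\geq0$, where $R_{-1}=1$.

\begin{lemma}\label{lexch}
Assume $0<E[\tau_1^2]<\infty$. Let $\Delta_{nj}$, $j\in\JJ_n$, be random elements of $\VV(1)$. For $1\leq k\leq\kappa$ let $S_k$ be their sum over $j\in\JJ\cap[R_{k-1},R_k)$.
\begin{itemize}
\item[\bf(i)] Almost surely $\kappa\to\infty$ and $N/\kappa\to E[\tau_1]$. If $\|\sum_{j\in\JJ_n}\Delta_{nj}\|=o_P(N)$, then
\[\CC(\Delta_{nj}:j\in\JJ_n)=\CC(S_1,\dots,S_\kappa)+o_P(\sqrt N).\]
\item[\bf(ii)] Let $\Delta_{nj}(t)=\psi_n(t,Y_j,\sum_{i\leq n}\delta_{Y_i})$ with $\psi_n$ measurable. Then $S_1,\dots,S_\kappa$ are exchangeable given $\kappa$. If also $\|\sum_{j\in\JJ_n}|\Delta_{nj}|\,\|=o_P(N)$, then
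\[\CC(\Delta_{nj}:j\in\JJ_n)=o_P(\sqrt N).\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lcons}
Let the assumptions of Theorem \ref{theo1} or Theorem \ref{theo4} hold.
\begin{itemize}
\item[\bf(i)] Kernel residuals satisfy (\ref{cons}).
\item[\bf(ii)] Relation (\ref{cons}) implies $\sup_tn^{-1}\sum_{j=1}^n|I\{\he_j\leq t\}-I\{\e_j\leq t\}|=o_P(1)$.
\end{itemize}
Under the assumptions of Theorem \ref{theo6} both statements hold for the subsample of size $N$.
\end{lemma}

\subsection{Proofs}

\pf{Lemma \ref{lperm}}
We may assume $\kappa\geq2$ and $\delta>0$. Note that $\delta\leq V$. Put $h=\lfloor\kappa/2\rfloor$ and $M_l=\sum_{k\leq l}(S_{\Pi(k)}-\bar S)$. For each $t$, $M_l(t)/(\kappa-l)$, $l<\kappa$, is a martingale, as in Serfling (1974). Doob's inequality for the submartingale $\|M_l\|/(\kappa-l)$ gives
\[P\big(\max_{l\leq h}\|M_l\|>\lambda\big)\leq2E\|M_h\|/\lambda.\]
Reversing $\Pi$ gives the same bound for the range $l\geq\kappa-h$. So it suffices to bound $E\|M_h\|$. We have
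\[2M_h=\sum_{k\leq h}\big(S_{\Pi(k)}-S_{\Pi(h+k)}\big)+M_{2h},\qquad\|M_{2h}\|\leq2\delta\leq2\sqrt{\delta V}.\]
Swapping $\Pi(k)$ and $\Pi(h+k)$ preserves the law of $\Pi$, so we may multiply the summands by independent random signs. Given $\Pi$, the signed sum is linear in $S(t)=(S_1(t),\dots,S_\kappa(t))$. It is sub-Gaussian for $\sqrt2$ times the Euclidean distance on $\mathcal S=\{S(t):t\in\er\}\cup\{0\}$, a set of diameter at most $2\delta$.

Write $S_k=S_k^+-S_k^-$ as in the definition of $\VV(\tau_k)$, and let $H=\sum_k\tau_k(S_k^++S_k^-)$. Then $0\leq H\leq2V^2$, and $\sum_k(S_k(t')-S_k(t))^2\leq H(t')-H(t)$ for $t<t'$. So $\mathcal S$ is covered by at most $2+2V^2/u^2$ balls of radius $u$. Dudley's entropy bound (van der Vaart \& Wellner, 1996, Corollary 2.2.8) shows that the expected supremum of the absolute signed sum is at most a universal constant times
\[\int_0^{2\delta}\sqrt{\log(2+2V^2/u^2)}\,du\leq\int_0^{2\delta}\sqrt{2V/u}\,du=4\sqrt{\delta V}.\]
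Here we used $\log(2+2x^2)\leq2x$ for $x\geq\frac12$.\eop

\pf{Lemma \ref{lminor}}
We adapt the construction of small sets of Jain \& Jamison (1967) to the kernel $Q_G$. There is $r$ such that the part of the law of $(Z_1,Z_{1+r})$ that is singular to $\pi\otimes\pi$ has mass at most $\frac14$. Under $\beta$-mixing choose $\beta(r)\leq\frac14$. If $F$ has a density, take $r=d$. Then $Q^d(x,\cdot)$ has a Lebesgue density $q(x,\cdot)$, and $\pi$ has the density $\int q(x,\cdot)\pi(dx)$, so the singular part is zero.

Let $\pi(G)<\eta=1/(4r)$. The measure $\pi(dx)Q_G^r(x,dy)$ is bounded by the law of $(Z_1,Z_{1+r})$ and has mass above $\frac34$. So its absolutely continuous part has a density $p(x,y)$ with integral above $\frac12$. The functions $u(y)=\int p(x,y)\pi(dx)$ and $v(y)=\int p(y,z)\pi(dz)$ are at most $1$ almost everywhere. Hence
\[\int uv\,d\pi\geq\int(u+v-1)\,d\pi>0.\]
Consequently the elements $a_x=p(x,\cdot)\wedge1$ and $b_z=p(\cdot,z)\wedge1$ of $L^2(\pi)$ satisfy $\langle a_x,b_z\rangle>0$ on a set of positive $\pi\otimes\pi$-measure.

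As $L^2(\pi)$ is separable, we can choose such a pair $a_{x_0},b_{z_0}$ in the supports of the images of $\pi$ under $x\mapsto a_x$ and $z\mapsto b_z$. The preimages $C,C'$ of small balls around these two points have positive measure, and $\langle a_x,b_z\rangle\geq\gamma'>0$ on $C\times C'$. For almost all $x$ we have $Q_G^r(x,dy)\geq p(x,y)\pi(dy)$, and therefore $Q_G^{2r}(x,dz)\geq\langle a_x,b_z\rangle\pi(dz)$. After removing a null set from $C$, this gives (\ref{minor}) with $\rho=2r$, $\gamma=\gamma'\pi(C')$ and $\nu=\pi(\cdot\,|\,C')$.\eop

\pf{Lemma \ref{lregen}}
We split the chain retrospectively, as in Mykland, Tierney \& Yu (1995). Let $h(z,y)\in[0,1]$ be a jointly measurable density of $\gamma I\{z\in C\}\nu(dy)$ with respect to $Q_G^\rho(z,dy)$. Take uniform variables $U_j$ on $(0,1)$ and fair coins $b_j\in\{0,1\}$, independent of each other and of the chain. Let $\FF_j$ be generated by $(Z_i,U_i,b_i)_{i\leq j}$. Put $\xi_j=0$ for $j\leq\rho$. For $j>\rho$ let $\xi_j$ be the indicator of the event
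\[(b_{j-\rho+1},\dots,b_j)=(0,\dots,0,1),\qquad Z_{j-\rho},\dots,Z_{j-1}\notin G,\qquad U_j\leq h(Z_{j-\rho},Z_j).\]
The coin pattern forces indices with $\xi_j=1$ to be at least $\rho$ apart. By construction
\begin{equation}\label{split}
P(\xi_j=1,\,Z_j\in dy\mid\FF_{j-\rho})=2^{-\rho}\gamma\,I\{Z_{j-\rho}\in C\}\,\nu(dy).
\end{equation}
The conditional Borel-Cantelli lemma, applied along residue classes modulo $\rho$, shows that $\xi_j=1$ infinitely often. Let $R_0<R_1<\dots$ be these indices.

On $\{\xi_j=1\}$ the past $(Y_i,\xi_i)_{i<j}$ coincides with an $\FF_{j-\rho}$-measurable variable. Indeed, $Y_i$ is a function of $(Z_i,Z_{i+1})$, while $Y_{j-\rho}=\dots=Y_{j-1}=\partial$ and $\xi_i=0$ for $j-\rho<i<j$. On the same event $\xi_i=0$ for $j<i<j+\rho$. So the future $(Y_i,\xi_i)_{i\geq j}$ is a fixed function of $(Z_i)_{i\geq j}$ and $(U_i,b_i)_{i>j}$. By (\ref{split}) and the Markov property, given $\xi_j=1$, the future is independent of the past and its law does not depend on $j$. The event $\{R_k=j\}$ is the intersection of $\{\xi_j=1\}$ with an event of this past. Summing over $j$ gives the first assertion.

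The link between mixing and moments of regeneration times goes back to Bolthausen (1982). We give a direct argument. Under (X), $(\xi_j)_{j>\rho}$ is stationary with mean $p>0$, and $|\mathrm{Cov}(\xi_j,\xi_{j+k})|\leq4\alpha(k-\rho)$ for $k>\rho$. Hence $\sum_{j\leq n}\xi_j=np+O_P(\sqrt n)$. Since $\{R_k\leq n\}=\{\sum_{j\leq n}\xi_j>k\}$, the sequence $(R_k-R_0-k/p)/\sqrt k$ is tight.

Let $\varphi$ be the characteristic function of $R_1-R_0$, and let $\zeta$ be the difference of two independent copies of $R_1-R_0$. By tightness there is $u>0$ with $|\varphi(u/\sqrt k)|^{2k}\geq e^{-1}$ for all $k$. Thus
\[kE[1-\cos(u\zeta/\sqrt k)]=k\big(1-|\varphi(u/\sqrt k)|^2\big)\leq1.\]
Fatou's lemma gives $E[\zeta^2]\leq2/u^2$, and so $E[(R_1-R_0)^2]<\infty$.\eop

\pf{Lemma \ref{lexch}}
Clearly $\kappa\to\infty$. Put $\tau^*=\max_{0\leq k\leq\kappa+1}\tau_k$ and $V^2=\sum_{k=1}^\kappa\tau_k^2$, and let $\bar\tau,\bar S$ be averages over $1\leq k\leq\kappa$. By the strong law, almost surely,
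\[\tau^*=o(\sqrt\kappa),\qquad V^2/\kappa\to E[\tau_1^2],\qquad\bar\tau\to E[\tau_1],\qquad N/\kappa\to E[\tau_1].\]

Fix $l\geq1$. A permutation of $B_1,\dots,B_l$ preserves the law of $(B_0,B_1,\dots)$. It leaves $R_l$ and $R_{l+1}$ unchanged, and hence also the event $\{\kappa=l\}$. On this event it leaves $\sum_{i\leq n}\delta_{Y_i}$ unchanged. So it merely permutes $\tau_1,\dots,\tau_l$ and, in case (ii), $S_1,\dots,S_l$. These sequences are therefore exchangeable given $\kappa$. We may thus rearrange them by an auxiliary uniform permutation and apply Lemma \ref{lperm} conditionally on the cycles. For the constant functions $\tau_k$ this gives
\begin{equation}\label{tau}
\CC(\tau_1,\dots,\tau_\kappa)=O_P(\sqrt\kappa).
\end{equation}

{\bf(i).} Let $\kappa\geq1$ and $\bar\tau>0$. Call $i\in\{0,\dots,N\}$ and $l\in\{0,\dots,\kappa\}$ partners if the set $\JJ^{(i)}$ of the first $i$ elements of $\JJ$ differs from $\JJ\cap[R_0,R_l)$ in at most $2\tau^*$ elements. Every $i$ and every $l$ has a partner. Let $\bar\Delta$ be the average of the $\Delta_{nj}$ over $\JJ_n$. For partners,
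\begin{eqnarray*}
&&\sum_{j\in\JJ^{(i)}}(\Delta_{nj}-\bar\Delta)-\sum_{k=1}^l(S_k-\bar S)\\
&=&\Big(\sum_{j\in\JJ^{(i)}}\Delta_{nj}-\sum_{k=1}^lS_k\Big)+(l\bar\tau-i)\frac{\bar S}{\bar\tau}+i\Big(\frac{\bar S}{\bar\tau}-\bar\Delta\Big).
\end{eqnarray*}
The first term has norm at most $2\tau^*$. In the second, $|l\bar\tau-i|\leq\CC(\tau_1,\dots,\tau_\kappa)+2\tau^*$. The ratio $\bar S/\bar\tau$ is the average of all but at most $2\tau^*$ of the $\Delta_{nj}$. So its norm is at most $1$, and the third term has norm at most $4\tau^*$. Thus
\[\big|\CC(\Delta_{nj}:j\in\JJ_n)-\CC(S_1,\dots,S_\kappa)\big|\leq8\tau^*+\CC(\tau_1,\dots,\tau_\kappa)\|\bar S\|/\bar\tau.\]
The hypothesis gives $\|\bar S\|=o_P(1)$, and (i) follows from (\ref{tau}).

{\bf(ii).} Since $|S_k|\leq\tau_k$, we have for every $M>0$
\[\delta^2=\Big\|\sum_{k=1}^\kappa S_k^2\Big\|\leq M\Big\|\sum_{j\in\JJ_n}|\Delta_{nj}|\Big\|+\sum_{k=1}^\kappa\tau_k^2I\{\tau_k>M\}.\]
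Letting $n\to\infty$ and then $M\to\infty$ shows $\delta^2=o_P(\kappa)$. By exchangeability and Lemma \ref{lperm},
\[P\big(\CC(S_1,\dots,S_\kappa)>\lambda\sqrt\kappa,\ \kappa\geq1\big)\leq E\Big[I\{\kappa\geq1\}\Big(1\wedge\frac{c_0}\lambda\sqrt{\frac{\delta V}\kappa}\Big)\Big]\to0\]
for every $\lambda>0$. Now apply (i).\eop

\pf{Lemma \ref{lcons}}
{\bf(i).} We use a covering argument of the kind found in Stone (1977) and Devroye \& Wagner (1980), applied to the design points themselves. Given the data, let $J$ be uniform on $\{1,\dots,n\}$. We must show $\he_J-\e_J=o_P(1)$. Note that $Z_J$, $\e_J$, $m(Z_J)$, $\sigma(Z_J)$ and $1/\sigma(Z_J)$ are all $O_P(1)$.

Write $K_{ji}=K((Z_j-Z_i)/c_n)$. Partition $\er^d$ into a grid of \emph{cubes} of side $c_n$, and let $n_j$ be the number of design points in the cube of $Z_j$. If $K_{ji}\neq0$, then $Z_j$ lies in one of the $3^d$ cubes equal or adjacent to that of $Z_i$. Hence
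\begin{equation}\label{stone}
\sum_{j=1}^nK_{ji}/n_j\leq c_K:=3^d\|K\|\quad\text{for every }i.
\end{equation}
In particular $\sum_iK_{Ji}/n_J$ has mean at most $c_K$. For an integer $\ell$ we subdivide the cubes into \emph{cells} $q$ of side $c_n/\ell$. Let $n(q)$ be the number of design points in $q$, and $q_j$ the cell of $Z_j$.

\smallskip\noindent{\it Step 1: $n_J/\sum_iK_{Ji}=O_P(1)$.}
Choose $\ell$, $b>0$ and $v\in\mathbb Z^d$ such that $K_{ji}\geq b$ whenever $Z_j\in q$ and $Z_i\in q':=q+vc_n/\ell$. If $K(0)>0$, take $v=0$. Then $\sum_iK_{Ji}\geq b\,n(q_J')$. Also $n^{-1}\sum_jn_j/n(q_j)\leq\ell^d$. This settles the case $K(0)>0$.

The case $K(0)=0$ is only admitted when (X) holds and $F$ has a density. Then $\pi$ has a density, so $\sum_q|\pi(q)-\pi(q')|\to0$ by continuity of translations in $L^1$. For any signs $e_q$, the variance of $\sum_qe_qn(q)=\sum_je_{q_j}$ is at most $n(1+8\sum_k\alpha(k))$. Averaging over random signs, as in Rio (2017, chapter 1), gives $\sum_q\mathrm{Var}(n(q))=O(n)$. A fixed bounded set meets $o(n)$ cells. Summing over these, the Cauchy-Schwarz inequality gives $\sum_qE|n(q)-n(q')|=o(n)$. Since $n(q)I\{n(q')<n(q)/2\}\leq2|n(q)-n(q')|$ and $Z_J=O_P(1)$, we obtain $P(n(q_J')<n(q_J)/2)\to0$. This completes Step 1.

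\smallskip\noindent{\it Step 2.} Let $(g,u)$ be one of the pairs $(m,1)$, $(\sigma,e)$, $(m^2,1)$, $(m\sigma,e)$, $(\sigma^2,e^2)$, where $u$ is a function of $e\in\er$. By (E), $\bar u=E[u(\e_i)]$ does not depend on $i$. We claim that
\begin{equation}\label{num}
\frac1{n_J}\sum_{i=1}^nK_{Ji}\big(g(Z_i)u(\e_i)-g(Z_J)\bar u\big)=o_P(1).
\end{equation}
As $Z_J=O_P(1)$ and $c_n\to0$, we may multiply $g$ by a continuous cut-off function and assume that it has compact support. We may also assume that $g$ is continuous. This needs an argument only for Theorem \ref{theo1}. There $g\in L^1(\pi)$ by (M), so $g$ can be approximated in $L^1(\pi)$ by continuous functions with compact support. By (\ref{stone}) and stationarity, the resulting change in (\ref{num}) is small in probability, uniformly in $n$.

By uniform continuity, $g(Z_J)\bar u$ may now be replaced by $g(Z_i)\bar u$. Let $u_M$ be $u$ truncated at $\pm M$, and put $\zeta_i=g(Z_i)(u_M(\e_i)-E[u_M(\e_i)])$. Replace $g(Z_i)(u(\e_i)-\bar u)$ by $\zeta_i$. By (\ref{stone}), the absolute error, averaged over the values of $J$, is at most
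\[\frac{c_K\|g\|}n\sum_{i=1}^n\big(|u-u_M|(\e_i)+E[|u-u_M|(\e_i)]\big).\]
By the law of large numbers this has a limit, which tends to $0$ as $M\to\infty$.

Next, for arbitrary $\ell$, replace $Z_i$ in $K_{ji}$ by the centre of its cell. This changes $K_{ji}$ by at most the modulus of continuity $\omega_K(1/\ell)$, and only if the cubes of $Z_i$ and $Z_j$ are equal or adjacent. Arguing as for (\ref{stone}),
\[\frac1n\sum_{j=1}^n\Big|\frac1{n_j}\sum_{i=1}^nK_{ji}\zeta_i\Big|\leq3^d\cdot2M\|g\|\,\omega_K(1/\ell)+\frac{c_K}n\sum_q\Big|\sum_{i:Z_i\in q}\zeta_i\Big|.\]
By (C) only $o(n)$ cells meet the support of $g$. So the sum over $q$ is the maximum of $\sum_ie_{q_i}\zeta_i$ over $2^{o(n)}$ non-random choices of signs $(e_q)$. Each of these sums is a martingale with bounded increments. By Azuma's inequality the maximum exceeds $n\lambda$ with probability at most $2^{o(n)}e^{-cn\lambda^2}$, where $c>0$ depends only on $M\|g\|$. This is summable in $n$. Letting $n$, then $\ell$, then $M$ tend to infinity proves (\ref{num}).

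\smallskip\noindent{\it Step 3.} By Steps 1 and 2, the kernel averages of $X_i$ and $X_i^2$ at $Z_J$ equal $m(Z_J)+o_P(1)$ and $(m^2+\sigma^2)(Z_J)+o_P(1)$. Hence $(\hat m-m)(Z_J)$ and $(\hat\sigma-\sigma)(Z_J)$ are $o_P(1)$, and so is
\[\he_J-\e_J=\frac{(m-\hat m)(Z_J)+\e_J(\sigma-\hat\sigma)(Z_J)}{\hat\sigma(Z_J)}.\]

{\bf(ii).} For $0<\lambda<1$ the supremum is at most
\[\frac1{n\lambda}\sum_{j=1}^n\big(|\he_j-\e_j|\wedge1\big)+\sup_t\frac1n\sum_{j=1}^nI\{|\e_j-t|\leq\lambda\}.\]
Apply (\ref{cons}) and the Glivenko-Cantelli theorem. Then let $\lambda\to0$, using the uniform continuity of $F$ and, under $H_1$, of $\tilde F$.

Finally, in the setting of Theorem \ref{theo6}, renumber the infinitely many pairs with $Z_j\in A$. Their design points lie in a compact set. Each innovation has law $F$ and is independent of the earlier pairs and of its own design point. Since $K(0)>0$ and $m,\sigma$ are continuous, the proof above uses only pathwise inequalities, laws of large numbers for the innovations, and the summable Azuma bound. These limits hold almost surely along non-random sample sizes, and hence also along $N\to\infty$.\eop

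\section*{References}
\begin{description}\small
\item Athreya, K. B. \& Ney, P. (1978). \textit{A new approach to the limit theory of recurrent Markov chains.} Trans. Amer. Math. Soc. 245, 493-501.
\item Bai, J. (1994). \textit{Weak convergence of the sequential empirical processes of residuals in ARMA models.} Ann. Statist. 22, 2051-2061.
\item Bastian, P., Kutta, T. \& Langer, S. (2026). \textit{Sequential monitoring of concept drift with neural networks.} arXiv:2612.01521.
\item Bertail, P. \& Cl\'emen\c{c}on, S. (2006). \textit{Regenerative block bootstrap for Markov chains.} Bernoulli 12, 689-712.
\item Bolthausen, E. (1982). \textit{The Berry-Esseen theorem for strongly mixing Harris recurrent Markov chains.} Z. Wahrsch. Verw. Gebiete 60, 283-289.
\item Dette, H., Pardo-Fern\'andez, J. C. \& Van Keilegom, I. (2009). \textit{Goodness-of-fit tests for multiplicative models with dependent data.} Scand. J. Statist. 36, 782-799.
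\item Devroye, L. \& Wagner, T. J. (1980). \textit{Distribution-free consistency results in nonparametric discrimination and regression function estimation.} Ann. Statist. 8, 231-239.
\item Diaconis, P. \& Freedman, D. (1980). \textit{De Finetti's theorem for Markov chains.} Ann. Probab. 8, 115-130.
\item H\'ajek, J. (1961). \textit{Some extensions of the Wald-Wolfowitz-Noether theorem.} Ann. Math. Statist. 32, 506-523.
\item Jain, N. \& Jamison, B. (1967). \textit{Contributions to Doeblin's theory of Markov processes.} Z. Wahrsch. Verw. Gebiete 8, 19-40.
\item Karlsen, H. A. \& Tj\o stheim, D. (2001). \textit{Nonparametric estimation in null recurrent time series.} Ann. Statist. 29, 372-416.
\item Kirch, C. (2007). \textit{Block permutation principles for the change analysis of dependent data.} J. Statist. Plann. Inference 137, 2453-2474.
\item Koul, H. L. (1996). \textit{Asymptotics of some estimators and sequential residual empiricals in nonlinear time series.} Ann. Statist. 24, 380-404.
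\item M\"uller, U. U., Schick, A. \& Wefelmeyer, W. (2009). \textit{Estimating the innovation distribution in nonparametric autoregression.} Probab. Theory Relat. Fields 144, 53-77.
\item Mykland, P., Tierney, L. \& Yu, B. (1995). \textit{Regeneration in Markov chain samplers.} J. Amer. Statist. Assoc. 90, 233-241.
\item Neumeyer, N. \& Selk, L. (2024). \textit{Testing for changes in the error distribution in functional linear models.} arXiv:2411.04522.
\item Neumeyer, N. \& Van Keilegom, I. (2009). \textit{Change-point tests for the error distribution in nonparametric regression.} Scand. J. Statist. 36, 518-541.
\item Nummelin, E. (1978). \textit{A splitting technique for Harris recurrent Markov chains.} Z. Wahrsch. Verw. Gebiete 43, 309-318.
\item Picard, D. (1985). \textit{Testing and estimating change-points in time series.} Adv. Appl. Probab. 17, 841-867.
\item Rio, E. (2017). \textit{Asymptotic Theory of Weakly Dependent Random Processes.} Springer, Berlin.
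\item Selk, L. \& Neumeyer, N. (2013). \textit{Testing for a change of the innovation distribution in nonparametric autoregression: the sequential empirical process approach.} Scand. J. Statist. 40, 770-788. Numbering as in arXiv:1211.1212.
\item Serfling, R. J. (1974). \textit{Probability inequalities for the sum in sampling without replacement.} Ann. Statist. 2, 39-48.
\item Stone, C. J. (1977). \textit{Consistent nonparametric regression.} Ann. Statist. 5, 595-620.
\item van der Vaart, A. W. \& Wellner, J. A. (1996). \textit{Weak Convergence and Empirical Processes.} Springer, New York.
\end{description}

\end{appendix}
\end{document}
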